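\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\imax}{\mathrm{Imax}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\xs}{x^{\star}}
\newcommand{\one}{\mathbf{1}}

\title{A width-independent parallel algorithm for mixed semidefinite programs with noncommuting covering matrices}
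\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jain and Yao~\cite{JY12} proposed a parallel algorithm for mixed packing and covering semidefinite programs whose covering constraint is entirely diagonal. We extend this class to noncommuting covering constraints. The matrix to be covered may be any positive semidefinite matrix, and each covering matrix need only be within a factor $\kappa$ of some diagonal matrix. We give a deterministic $(1+\ve)$-approximation in parallel time $\kappa^5/\ve$, up to polylogarithmic factors and with no dependence on width. The problem of Jain and Yao has $\kappa=1$, and their bound was of order $1/\ve^4$. We also solve, in polylogarithmic time, programs whose covering matrices are arbitrary graph Laplacians or row-sparse matrices, up to a small relative change in their diagonal entries.
\end{abstract}

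\section{Introduction}

Linear programs with non-negative data can be approximated in polylogarithmic parallel time, whatever the magnitudes of their coefficients. Such algorithms are called \emph{width-independent}. Luby and Nisan~\cite{LN93} gave one for pure packing and covering, and Young~\cite{You01} gave one for mixed packing and covering. For semidefinite programs, packing constraints can be handled in the same sense~\cite{JY11,PTZ16,ALO16}, but covering constraints have proved much harder. Jain and Yao~\cite{JY12} considered mixed programs in which every matrix of the covering constraint is diagonal, so that this constraint is a list of linear inequalities. We study the following more general task. Matrices are compared in the L\"owner order.

\medskip
\noindent{\bf Q1:} The input consists of $n\times n$ positive semidefinite matrices $P_1,\dots,P_m,P$ and $C_1,\dots,C_m,C$, numbers $\ve\in(0,1)$ and $\kappa\ge1$, and non-negative diagonal matrices $D_1,\dots,D_m$ with
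\[ D_i\le C_i\le\kappa D_i\qquad\text{for all } i. \]
Output $x\ge0$ with
\[ \sum_i x_iP_i\le(1+\ve)P\quad\text{and}\quad\sum_i x_iC_i\ge C, \]
or report correctly that no $x\ge0$ satisfies $\sum_i x_iP_i\le P$ and $\sum_i x_iC_i\ge C$.

\medskip
\noindent{\bf Q2:} For the same input, find a feasible solution within a factor $1-\ve$ of the optimum of
\[ \max\Big\{\gamma:\ \sum_i x_iP_i\le P,\ \ \sum_i x_iC_i\ge\gamma C,\ \ x\ge0\Big\}. \]

We use the conventions implicit in~\cite{JY12}. The $P_i$ are nonzero, arithmetic is exact, and a spectral decomposition (hence a matrix exponential, logarithm, square root or inverse) takes polylogarithmic parallel time. We do not analyse bit complexity.

\begin{theorem}\label{thm:main}
{\bf Q1} and {\bf Q2} can be solved deterministically, with work polynomial in $m,n,\kappa,1/\ve$, in parallel time
\[ \frac{\kappa^5}{\ve}\cdot\polylog\Big(\frac{mn\kappa}{\ve}\Big). \]
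\end{theorem}

The setting of~\cite{JY12} is $\kappa=1$ with $C$ diagonal, and the time stated there is $\polylog(mn)\cdot\ve^{-4}\log(1/\ve)$. Theorem~\ref{thm:main} places no restriction on $C$. For any $\kappa>1$ it allows dense, noncommuting $C_i$ with no common block structure. Simply replacing $C_i$ by $D_i$ would lose a factor $\kappa$ in the approximation, whereas here $\kappa$ affects only the running time.

The parameter $\kappa$ is not a width. It does not compare $C_i$ with $C$, with $P_i$ or with any other $C_j$. It does not grow when each $C_i$ is replaced by $\Delta_iC_i\Delta_i$, for arbitrary and unrelated real diagonal matrices $\Delta_i$.

The theorem also gives a guarantee for covering matrices that admit no finite $\kappa$. Write $\diag(H)$ for the diagonal part of $H$.

\begin{cor}\label{cor:sparse}
Let the $C_i$ be positive semidefinite with $C_i\le r\diag(C_i)$, where $r\ge1$, and let $\alpha\in(0,1)$. In parallel time $(r/\alpha)^5\ve^{-1}\polylog(mnr/(\alpha\ve))$ one can either report correctly that the program is infeasible, or find $x\ge0$ with
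\[ \sum_i x_iP_i\le(1+\ve)P\quad\text{and}\quad\sum_i x_i\big(C_i+\alpha\diag(C_i)\big)\ge C. \]
The hypothesis holds with $r=2$ for diagonally dominant matrices, including all graph Laplacians. It also holds whenever each row of each $C_i$ has at most $r$ nonzero entries.
\end{cor}

We now compare with the work that followed~\cite{JY12}. For pure packing semidefinite programs, Peng, Tangwongsan and Zhang~\cite{PTZ16} and Allen-Zhu, Lee and Orecchia~\cite{ALO16} use $\tilde O(\ve^{-3})$ iterations, and they indicate a randomized improvement to $\tilde O(\ve^{-2})$. Mahoney, Rao, Wang and Zhang~\cite{MRWZ16} obtained $\tilde O(\ve^{-3})$ for mixed linear programs. Diakonikolas and Kornowski~\cite{DK26} recently reached $\tilde O(\ve^{-1})$ for pure packing and covering linear programs. They leave the mixed case open and note that no bound better than $\ve^{-2}$ was known for it.

The closest work is that of Jambulapati, Lee, Li, Padmanabhan and Tian~\cite{JLLPT20}. They point out that the analysis in~\cite{JY12} uses monotonicity statements that fail for matrices, and we rely on no claim from that analysis. They announced a polylogarithmic iteration bound for arbitrary covering matrices, but later reported an error in its proof and posed the question as open. When each $C_i$ is a multiple of $P_i$ there is an algorithm whose iteration count is linear in the width~\cite{JLMSST23}. Theorem~\ref{thm:main} answers the question of~\cite{JLLPT20} for polylogarithmic $\kappa$. It does not settle it for arbitrary $C_i$.

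Several of our tools come from earlier work. We use an entropy weighted by the dual variables, as in Sherman's area convexity~\cite{She17} and its application to mixed linear programs by Boob, Sawlani and Wang~\cite{BSW19}. We let a descent argument pay for the errors of a mirror step, as in~\cite{ALO16}. The second-order estimate in Lemma~\ref{lem:smooth} uses a form of Kadison's inequality, as in~\cite{JLLPT20}. Our inner subroutine combines Cover's iteration~\cite{Cov84}, its matrix version due to Lin, Cheng and Li~\cite{LCL21}, and an averaging argument like that of Cohen, Cousins, Lee and Yang~\cite{CCLY19}. The new ingredients are the trimming step of Lemma~\ref{lem:trim} and the potential that pays for it.

\section{Algorithm and analysis}

Write $\cP(x)=\sum_ix_iP_i$, and define $\cC(x)$ and $\cD(x)$ in the same way. Products, quotients and functions of vectors are taken entrywise, and $\one$ is the all-ones vector. For $H\ge0$ put $\norm{U}_H^2=\tr(U^*HU)$. The norm without a subscript is the operator norm.

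We first normalize the input. Delete every variable for which the range of $P_i$ is not inside that of $P$, since it must be zero. Delete every variable with $D_i=0$, since it is useless. Restrict the packing constraint to the range of $P$, conjugate it by $P^{-1/2}$, and rescale the variables, so that $P=I$ and $\tr P_i=1$.

If the $j$th diagonal entry of every remaining $D_i$ is zero, then the $j$th row of every remaining $C_i$ is zero. In this case either the $j$th row of $C$ is zero and we delete coordinate $j$, or the program is infeasible. An instance with no variables left is trivial. So we may assume that $D_i\ne0$ for all $i$ and that $\cD(\one)$ is positive definite. Let
\[ K=\{x\ge0:\cP(x)\le I\}. \]
Then $\one/m\in K$, and every $x\in K$ has $x\le n\one$.

Constants in $O(\cdot)$ are absolute, and $R_0$ is an absolute constant chosen sufficiently large in terms of them. Set
\[ R=\Big\lceil\max\Big\{R_0,\,100\ln\frac{mn\kappa}{\ve}\Big\}\Big\rceil,\quad \delta=\frac{\ve}{30},\quad\beta=\kappa^2R^2,\quad\tau=\kappa^5R^9,\quad\nu_0=\frac\delta\beta,\quad T=\Big\lceil\frac{\tau R}{\delta}\Big\rceil. \]

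The algorithm, shown in Figure~\ref{fig:alg}, works in phases. A phase has a target $F$ with $0\le F\le C$ and a positive vector $x^c\in K$ with $F\le4\kappa\cD(x^c)$. Within a phase we put $W_0=\cD(x^c)$ and define, for $x\ge0$,
\begin{align*}
S(x)&=\cC(x)+W_0, & M(x)&=(F+W_0)^{1/2}S(x)^{-1}(F+W_0)^{1/2},\\
W(x)&=\cD(x)+W_0, & A(x)&=\cP(x)\oplus M(x).
\end{align*}
The map $A$ is convex in the L\"owner order, because the matrix inverse is. Also,
\begin{equation}\label{eq:basic}
W(x)\le S(x)\le\kappa W(x),\qquad M(x)\le5\kappa I,
\end{equation}
and $A(x)\le I$ holds exactly when $x\in K$ and $\cC(x)\ge F$.

To keep $\norm{\cP(x)}$ bounded we use the convex barrier $B$, with gradient $\chi$:
\[ B(x)=\tr\exp(\cP(x)/\kappa-2RI),\qquad\chi_i(x)=\kappa^{-1}\tr\big(P_i\exp(\cP(x)/\kappa-2RI)\big). \]
For a density matrix $Z=Y_1\oplus Y_2$ with the same blocks as $A$, put
\[ \pi_i(Z)=\tr(P_iY_1),\qquad V(x,Z)=S(x)^{-1}(F+W_0)^{1/2}Y_2^{1/2}. \]
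Then $\norm{V(x,Z)}_{S(x)}^2=\tr(Y_2M(x))\le5\kappa$.

\subsection*{Idea of the algorithm}

We seek $x$ with $A(x)\le(1+O(\ve))I$, and we weight the constraints by a density matrix $Z$. The derivative of $\tr(ZA(x))$ in $x_i$ is $\pi_i-\norm{V}_{C_i}^2$, a price minus a benefit. Multiplicative updates converge quickly when no benefit is much larger than its price. In a program of large width this condition can fail badly.

We restore it by shrinking the rows of $V$. Since $C_i$ is comparable to $D_i$, the shrinking factors can be found by solving a problem with diagonal covering matrices, and constant accuracy suffices. The trimmed matrix $U$ gives a perturbed gradient. The same subproblem also yields a cheap increment $z$ whose benefit is proportional to $\norm{U-V}_W^2$. We add this increment to $x$, and the resulting progress pays for the perturbation. Thus the $D_i$ control only the width, while the gradient is evaluated with the true $C_i$.

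The step of $x_i$ is measured relative to its price, which changes over time. The vector $s$ and the last term of $\Lambda_t$ in Figure~\ref{fig:alg} cancel the first-order effect of this change. This is why the number of iterations is linear in $1/\ve$.

\begin{figure}[!ht]
\noindent\hrulefill

{\small
\noindent{\bf Input:} A normalized instance of {\bf Q1}.

\noindent{\bf Output:} $\mathsf{infeasible}$, or $\hat x\ge0$ with $\cP(\hat x)\le(1+\ve)I$ and $\cC(\hat x)\ge C$.

\begin{enumerate}
\item Let $x^c=\one/m$.
\item For $j=\lceil\log_2(mn)\rceil,\dots,1,0$, run the following phase with $F=2^{-j}C$.
\begin{enumerate}
\item If $F\le4\kappa\cD(x^c)$ fails, return $\mathsf{infeasible}$. Otherwise let $x^0=\one/m$.
\item For $t=0,\dots,T-1$, writing $x=x^t$ and $\chi=\chi(x)$:
\begin{enumerate}
\item Compute
\[ \Lambda_t=\sum_{l=1}^tA(x^l)+\beta A(x)+\beta\big(\cP(x-x\ln x)\oplus0\big),\qquad Z_t=\frac{\exp(\Lambda_t/\tau)}{\tr\exp(\Lambda_t/\tau)}, \]
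and $\pi^t=\pi(Z_t)$. Use the convention $Z_{-1}=Z_0$, $\pi^{-1}=\pi^0$.
\item Obtain $(U,z,\nu,\hat\pi)$ from Lemma~\ref{lem:trim}, with $W=W(x)$, $V=V(x,Z_t)$ and $p=\pi^t+\chi$. Let $b_i=\norm{U}_{C_i}^2$.
\item Compute
\begin{align*}
k&=\big(\sqrt{\pi^t}-\sqrt{\pi^{t-1}}\big)^2, & s&=\beta(\pi^t-\pi^{t-1})\ln x,\\
q&=\pi^t+\chi+\nu\hat\pi+\beta^2R^2k, & a&=(b-\pi^t-\chi-s)/q.
\end{align*}
\item Let $x^{t+1}=x\exp(a/\beta)+z/2$.
\end{enumerate}
\item Let $\hat x=\frac{1+7\delta}{T}\sum_{t=1}^Tx^t+7\delta x^c$. Unless $\cP(\hat x)\le(1+\ve)I$ and $\cC(\hat x)\ge F$, return $\mathsf{infeasible}$.
\item Let $x^c=\hat x/2$.
\end{enumerate}
\item Return $\hat x$.
\end{enumerate}
}
\noindent\hrulefill
\caption{The algorithm for {\bf Q1}.}\label{fig:alg}
\end{figure}

\subsection*{Correctness analysis}

We measure the largest eigenvalue by the soft maximum used in~\cite{You01,JY12}.

\begin{definition}
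For Hermitian $H$, let $\imax(H)=\ln\tr\exp(H)$. It is at least $\lambda_{\max}(H)$. The \emph{Gibbs state} of $H$ is $\exp(H)/\tr\exp(H)$.
\end{definition}

The first three lemmas are proved in the appendix.

\begin{lemma}\label{lem:imax}
If $Z$ and $Z'$ are the Gibbs states of $H$ and $H'$, then
\[ \imax(H')-\imax(H)\le\tr\big(Z'(H'-H)\big)-\tr\big((\sqrt{Z'}-\sqrt Z)^2\big). \]
\end{lemma}

\begin{lemma}\label{lem:smooth}
Let $x>0$ satisfy $\norm{\cP(x)}\le3\kappa R$, and let $Z=Y_1\oplus Y_2$ be a density matrix. Write $\pi=\pi(Z)$, $\chi=\chi(x)$, $V=V(x,Z)$, $v_i=\norm V_{C_i}^2$ and $f(y)=\tr(ZA(y))+B(y)$.
\begin{enumerate}
\item[(a)] If $|d_i|\le1/(3R)$ for all $i$, then $f(x+xd)-f(x)\le\ip{\pi+\chi-v}{xd}+\ip{2v+3R\chi}{xd^2}$.
\item[(b)] If $z\in K$ and $E$ is the entrywise minimum of $W(x)$ and $\cD(z)$, then
\[ f(x+z)-f(x)\le\ip{\pi+2\chi}{z}-\tfrac12\norm V_E^2. \]
\item[(c)] For every matrix $U$ of the size of $V$ and every $y\ge0$,
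\[ \sum_i\big(\norm U_{C_i}^2-\pi_i\big)(x_i-y_i)\le\tr\big(Z(A(y)-A(x))\big)+\norm{U-V}_{S(x)}^2. \]
\item[(d)] For every $y\in K$, we have $\kappa R\ip\chi y\le\ip\chi x+\delta$.
\end{enumerate}
\end{lemma}

A \emph{round} is a constant number of matrix functions, matrix products, sums and entrywise operations, with polynomially many allowed side by side. The next lemma solves a diagonal covering problem to constant accuracy.

\begin{lemma}\label{lem:fair}
Let $P_1',\dots,P_m'$ be nonzero positive semidefinite matrices of size at most $n+1$. Let $W$ be positive definite and diagonal, and let $\mu>0$ be a vector. In $O(R^2)$ rounds one can find a vector $z$ and a matrix $\rho\ge0$ with the following properties, where $w_j=\cD(z)_{jj}$ and $y_j=\mu_j/(W_{jj}+w_j)$:
\[ \sum_iz_iP_i'\le I,\qquad z_i\ge\frac1{Rm\tr P_i'},\qquad\sum_j(D_i)_{jj}\,y_j\le\tr(P_i'\rho),\qquad\tr\rho\le8\ip yw. \]
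\end{lemma}

From this we obtain the trimming step. A single number $\nu$ bounds the change in $V$ from above and the benefit of the increment $z$ from below.

\begin{lemma}\label{lem:trim}
Let $W$ be positive definite and diagonal, let $V$ be invertible with $\norm V_W^2\le5\kappa$, and let $p\in\mathbb R^m$ be non-negative. In $O(R^2)$ rounds one can find a matrix $U$, a vector $z\in K$, a number $\nu\ge\nu_0$ and a vector $\hat\pi\ge0$ such that
\begin{enumerate}
\item[(a)] $\norm{U-V}_W^2\le80\nu$;
\item[(b)] $\norm U_{D_i}^2\le640(p_i+\nu\hat\pi_i)$ for all $i$, and $\ip{\hat\pi}y\le\norm{\cP(y)}$ for all $y\ge0$;
\item[(c)] $\ip pz\le\nu$ and $\norm V_E^2\ge40(\nu-\nu_0)$, where $E$ is the entrywise minimum of $W$ and $\cD(z)$;
\item[(d)] $z_i\ge1/\big(Rm(1+p_i/\nu_0)\big)$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V_j$ be the $j$th row of $V$, and put $\mu_j=W_{jj}|V_j|^2>0$. For every $\lambda\in\{\nu_0,2\nu_0,4\nu_0,\dots\}$ with $\lambda\le4\kappa$, in parallel, apply Lemma~\ref{lem:fair} to the matrices $P_i'=P_i\oplus(p_i/\lambda)$. Call the results $z^\lambda,\rho^\lambda,w^\lambda,y^\lambda$, and let
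\[ \cE(\lambda)=\ip{y^\lambda}{w^\lambda}=\sum_j\frac{\mu_jw_j^\lambda}{W_{jj}+w_j^\lambda}\le5\kappa. \]
Let $\nu$ be the smallest grid value with $\cE(2\nu)\le80\nu$. It exists, because the grid value in $(\kappa,2\kappa]$ qualifies. Define
\[ z=z^\nu,\qquad U_j=\frac{W_{jj}}{W_{jj}+w_j^{2\nu}}\,V_j,\qquad\hat\pi_i=\frac{\tr\big((P_i\oplus0)\rho^{2\nu}\big)}{640\nu}. \]

For (a), $\norm{U-V}_W^2=\sum_j\mu_j\big(w_j^{2\nu}/(W_{jj}+w_j^{2\nu})\big)^2\le\cE(2\nu)$.

For (b), note that $|U_j|^2\le y_j^{2\nu}$ and $\tr\rho^{2\nu}\le8\cE(2\nu)\le640\nu$. The trace bound gives the claim about $\hat\pi$. Moreover,
\[ \norm U_{D_i}^2\le\tr\big((P_i\oplus\tfrac{p_i}{2\nu})\rho^{2\nu}\big)\le640\nu\hat\pi_i+320p_i. \]

For (c), the packing constraint on $z^\nu$ says that $z\in K$ and $\ip pz\le\nu$. Since $W_{jj}w_j^\nu/(W_{jj}+w_j^\nu)\le E_{jj}$, we have $\norm V_E^2\ge\cE(\nu)$. If $\nu>\nu_0$, then $\cE(\nu)>40\nu$ by the minimality of $\nu$. If $\nu=\nu_0$, the claimed lower bound is zero.

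Part (d) follows from $\tr P_i'=1+p_i/\nu$.
\end{proof}

The lemma applies in step 2(b)ii by~\eqref{eq:basic}, since $Z_t$ and $F+W_0$ are positive definite.

Now suppose that the instance is feasible, and fix $\xs\in K$ with $\cC(\xs)\ge C$. In every phase $A(\xs)\le I$. For a fixed phase, define $\Lambda_T,Z_T,\pi^T$ by the formulas of step 2(b)i. Let $h_t=\tr\big((\sqrt{Z_t}-\sqrt{Z_{t-1}})^2\big)$, and define the potential
\[ \Phi_t=\tau\,\imax(\Lambda_t/\tau)-\tr(Z_tA(x^t))+\beta B(x^t)+\beta\ip{\pi^{t-1}}{(x^t-\xs)\ln x^t}+\frac\tau2h_t. \]

\begin{lemma}\label{lem:step}
Suppose that $B(x^t)\le e^{R/4}$ and $|\ln x^t_i|\le R$ for all $i$. Then $|\ln x_i^{t+1}|\le R$ for all $i$, $\norm{\cP(x^{t+1})}\le7\kappa R$, and
\[ \Phi_{t+1}\le\Phi_t+1+6\delta. \]
\end{lemma}

\begin{proof}
We drop the index $t$ and mark index $t+1$ by a superscript $+$. Write $S=S(x)$ and $V=V(x,Z)$. For $g,g'\ge0$ and $\ell=(\sqrt{g'}-\sqrt g)^2$ we have $|g'-g|\le2\sqrt{g\ell}+\ell$. Consequently, for real $c$ and $\theta>0$,
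\begin{equation}\label{eq:young}
|c|\,|g'-g|\le\theta gc^2+(\theta^{-1}+|c|)\,\ell.
\end{equation}

\emph{Size of the step.} The bound on $B(x)$ gives $\norm{\cP(x)}\le3\kappa R$ and $\pi_i+\chi_i\le2e^{R/4}$. Lemma~\ref{lem:trim}(b) and $C_i\le\kappa D_i$ give $b\le640\kappa q$. Also,
\begin{equation}\label{eq:s}
|s|\le\beta R\big(2\sqrt{\pi k}+k\big)\le3\beta R\sqrt{qk}\le3q.
\end{equation}
Hence $|a_i|=O(\kappa)$ and $|a_i|/\beta=O(R^{-2})$. So $x^+\le2x+z$, which gives $\norm{\cP(x^+)}\le7\kappa R$ and $x_i^+\le7n\kappa R\le e^R$. By Lemma~\ref{lem:trim}(d), $x_i^+\ge\nu_0/(6Rme^{R/4})\ge e^{-R}$.

\emph{Error terms.} Put
\[ Q=\ip q{xa^2},\qquad N=Q+\ip\chi x+\beta\nu+\tau(h+h^+)+\delta. \]
Call a quantity \emph{negligible}, written $\negl$, if its absolute value is $O(N/R)$.

Since $\sqrt{\pi_i}=\norm{\sqrt Z}_{P_i\oplus0}$, the triangle inequality gives $k_i\le\norm{\sqrt{Z_t}-\sqrt{Z_{t-1}}}_{P_i\oplus0}^2$. The same argument applies to $k^+=(\sqrt{\pi^+}-\sqrt\pi)^2$. Thus, for all $y\ge0$,
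\begin{equation}\label{eq:k}
\ip ky\le\norm{\cP(y)}\,h,\qquad\ip{k^+}y\le\norm{\cP(y)}\,h^+.
\end{equation}
Let $V'=V(x,Z^+)$ and $v_i'=\norm{V'}_{C_i}^2$. By~\eqref{eq:basic} and Lemma~\ref{lem:trim}(a),
\begin{equation}\label{eq:V}
\norm{V'-V}_S^2\le5\kappa h^+,\qquad\norm{U-V}_S^2\le80\kappa\nu.
\end{equation}
The triangle inequality in each seminorm $\norm\cdot_{C_i}$ now gives
\begin{equation}\label{eq:b}
\ip x{(\sqrt{v'}-\sqrt b)^2}\le\norm{V'-U}_S^2=O\big(\kappa(\nu+h^+)\big).
\end{equation}
Write $\omega=q-\pi=\chi+\nu\hat\pi+\beta^2R^2k$. We have the following six bounds:
\begin{align}
\ip{\omega-\chi}x&\le3\kappa R(\nu+\beta^2R^2h),\label{n1}\\
\kappa\ip\omega\xs&\le(\ip\chi x+\delta)/R+\kappa\nu+\kappa\beta^2R^2h,\label{n2}\\
\ip{|s|}{x|a|}&\le Q/R+9\kappa\beta^2R^4h,\label{n3}\\
R\ip{|\pi^+-\pi|}{x|a|}&\le Q/R+O(\kappa^2R^4)h^+,\label{n4}\\
\beta R\ip{|\pi^+-\pi|}z&\le\beta\nu/R+2\beta R^3h^+,\label{n5}\\
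\ip{|v'-b|}{x|a|}&\le640Q/R+O(\kappa^2R)(\nu+h^+).\label{n6}
\end{align}
Bounds~\eqref{n1} and~\eqref{n2} follow from~\eqref{eq:k}, Lemma~\ref{lem:trim}(b) and Lemma~\ref{lem:smooth}(d). For~\eqref{n3}, inequality~\eqref{eq:s} gives $|s||a|\le qa^2/R+3\beta^2R^3k$, and we apply~\eqref{eq:k}. For~\eqref{n4} and~\eqref{n5}, use~\eqref{eq:young} with $g=\pi_i$, $\theta=R^{-2}$ and $c=a_i$ or $c=1$, together with~\eqref{eq:k} and $\ip\pi z\le\nu$. For~\eqref{n6}, use~\eqref{eq:young} with $g=b_i\le640\kappa q_i$ and $\theta=1/(\kappa R)$, together with~\eqref{eq:b}. Since $\beta=\kappa^2R^2$ and $\tau=\kappa\beta^2R^5$, all six quantities are negligible.

\emph{Change of the potential.} Let $f(y)=\tr(Z^+A(y))+B(y)$ and $G(y)=y-y\ln y$. We have
\[ \Lambda^+-\Lambda=A(x^+)+\beta\big(A(x^+)-A(x)\big)+\beta\big(\cP(G(x^+)-G(x))\oplus0\big). \]
The fourth term of $\Phi$ changes by exactly
\[ \beta\ip\pi{x^+-x-G(x^+)+G(x)-\xs\ln(x^+/x)}+\ip s{x-\xs}. \]
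Applying Lemma~\ref{lem:imax} to the first term, we obtain
\begin{equation}\label{eq:split}
\Phi^+-\Phi\le\tr(ZA(x))-\frac\tau2(h+h^+)+J_1+J_2+J_3,
\end{equation}
where
\begin{align*}
J_1&=\beta\big(f(x^+)-f(x)\big),\\
J_2&=\beta\ip{\pi^+-\pi}{G(x^+)-G(x)},\\
J_3&=\beta\ip\pi{x^+-x-\xs\ln(x^+/x)}+\ip s{x-\xs}.
\end{align*}

\emph{The term $J_1$.} Let $d=2(\exp(a/\beta)-1)=2a/\beta+O(a^2/\beta^2)$. Then $|d_i|\le1/(3R)$, and $x^+$ is the midpoint of $x+xd$ and $x+z$. Lemma~\ref{lem:smooth}(a), applied with $Z^+$, gives
\[ \frac\beta2\big(f(x+xd)-f(x)\big)\le\ip{\pi^++\chi-v'}{xa}+O(1/\beta)\ip{\pi^++v'+R\chi}{xa^2}. \]
By the definition of $a$,
\[ \pi^++\chi-v'=-qa-s+(\pi^+-\pi)+(b-v'). \]
So the first term is $-Q+\negl$, by~\eqref{n3}, \eqref{n4} and~\eqref{n6}. In the second term, replacing $\pi^+,v'$ by $\pi,b$ makes a negligible change, by~\eqref{n4}, \eqref{n6} and $|a_i|\le\beta$. What remains is $O((\kappa+R)Q/\beta)$, which is negligible too.

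For the other endpoint, Lemma~\ref{lem:trim}(c), the bound $E\le S$ and~\eqref{eq:V} give
\[ \norm{V'}_E^2\ge\tfrac12\norm V_E^2-\norm{V'-V}_S^2\ge20(\nu-\nu_0)-5\kappa h^+. \]
Since $\ip{\pi+2\chi}z\le2\nu$, Lemma~\ref{lem:smooth}(b) and~\eqref{n5} yield
\[ \frac\beta2\big(f(x+z)-f(x)\big)\le\beta\nu-5\beta(\nu-\nu_0)+\negl. \]
As $f$ is convex and $\beta\nu_0=\delta$, we conclude that
\begin{equation}\label{eq:J1}
J_1\le-Q-4\beta\nu+5\delta+\negl.
\end{equation}

\emph{The term $J_2$.} The derivative of $y-y\ln y$ is $-\ln y$. Therefore
\[ |G(x^+)-G(x)|\le R|x^+-x|\le R(2x|a|/\beta+z). \]
By~\eqref{n4} and~\eqref{n5}, $J_2$ is negligible.

\emph{The term $J_3$.} We have $\beta\ln(x^+/x)\ge a$ and $\beta(x^+-x)\le xa+xa^2/\beta+\beta z/2$. Also $\pi a+s=b-\pi-\chi-\omega a$. Hence
\[ J_3\le\ip{b-\pi}{x-\xs}-\ip{\chi+\omega a}x+\ip{\chi+\omega a}\xs+Q/\beta+\beta\nu/2. \]
The first term is at most $1-\tr(ZA(x))+80\kappa\nu$, by Lemma~\ref{lem:smooth}(c), \eqref{eq:V} and $A(\xs)\le I$. For the second, $-a\le(a^2+1)/2$ and~\eqref{n1} give
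\[ -\ip{\omega a}x\le Q/2+\ip\chi x/2+\negl. \]
The third is at most $O(\kappa)\ip\omega\xs$, which is negligible by~\eqref{n2}. So
\begin{equation}\label{eq:J3}
J_3\le1-\tr(ZA(x))+Q/2-\ip\chi x/2+\beta\nu/2+\negl.
\end{equation}

Substituting~\eqref{eq:J1} and~\eqref{eq:J3} into~\eqref{eq:split} gives
\[ \Phi^+-\Phi\le1+5\delta-\tfrac12(N-\delta)+O(N/R). \]
For $R_0$ large enough this is at most $1+6\delta$.
\end{proof}

\begin{lemma}\label{lem:phase}
If the instance is feasible, then the test in step 2(c) always succeeds.
\end{lemma}

\begin{proof}
Suppose that $|\ln x_i^t|\le R$ for all $i$ and $\norm{\cP(x^t)}\le7\kappa R$. Then the last two terms of $\Lambda_t$ have norm $O(\beta\kappa R^2)$, and the second and fourth terms of $\Phi_t$ obey the same bound. Together these are less than $\tau$, so
\begin{equation}\label{eq:lower}
\Phi_t\ge\Big\lVert\sum_{l=1}^tA(x^l)\Big\rVert+\beta B(x^t)-\tau.
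\end{equation}
The two conditions hold at $t=0$. Since $B(x^0)\le1$ and $h_0=0$, the same estimates give $\Phi_0\le\tau\ln(2n)+2\tau\le\tau(R-1)$.

We show by induction that both conditions, and the bound $\Phi_t\le\Phi_0+(1+6\delta)t$, hold for all $t\le T$. If they hold at $t$, then~\eqref{eq:lower} and $\tau R\le\delta T$ give
\begin{equation}\label{eq:total}
\Big\lVert\sum_{l=1}^tA(x^l)\Big\rVert+\beta B(x^t)\le(1+7\delta)T.
\end{equation}
In particular $B(x^t)\le2T\le e^{R/4}$, and Lemma~\ref{lem:step} gives the claims for $t+1$.

Let $\bar x=\frac1T\sum_{t=1}^Tx^t$. By~\eqref{eq:total} at $t=T$ and the convexity of $A$, we have $A(\bar x)\le(1+7\delta)I$. The second block says that $(1+7\delta)(\cC(\bar x)+W_0)\ge F+W_0$. Since $W_0\le\cC(x^c)$, this implies $\cC(\hat x)\ge F$. The first block gives $\norm{\cP(\hat x)}\le(1+7\delta)^2+7\delta\le1+\ve$.
\end{proof}

\begin{lemma}\label{lem:correct}
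The algorithm solves {\bf Q1}.
\end{lemma}

\begin{proof}
A returned vector has passed step 2(c) with $F=C$, so it is a valid answer. It remains to show that a feasible instance is never rejected. By Lemma~\ref{lem:phase}, only step 2(a) needs checking.

In the first phase, $\xs\le mn\,x^c$ gives $F\le\cC(\xs)/(mn)\le\kappa\cD(x^c)$. After a successful phase with target $F$, the vector $\hat x/2$ is positive and lies in $K$. The next target satisfies $2F\le2\cC(\hat x)\le4\kappa\cD(\hat x/2)$.
\end{proof}

\subsection*{Running time analysis}

\begin{lemma}\label{lem:time}
The algorithm uses $O(\kappa^5R^{13}/\ve)$ rounds.
\end{lemma}

\begin{proof}
There are $O(R)$ phases, each with $T=O(\kappa^5R^{10}/\ve)$ iterations. An iteration consists of one call to Lemma~\ref{lem:trim}, which takes $O(R^2)$ rounds, and $O(1)$ further rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
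A round takes polylogarithmic time and polynomial work, so Lemmas~\ref{lem:correct} and~\ref{lem:time} give the claim for {\bf Q1}.

For {\bf Q2}, assume $C\neq0$, since otherwise the optimum is infinite. If the normalization detects infeasibility, the optimum is $0$. Otherwise let $\gamma_0>0$ be the largest number with $\cC(\one/m)\ge\gamma_0C$. The optimum lies in $[\gamma_0,mn\gamma_0]$. Solve {\bf Q1} with accuracy $\ve/2$ and target $\gamma C$, in parallel for all $\gamma=\gamma_0(1+\ve/2)^j$ in this interval. Take the solution for the largest successful $\gamma$ and divide it by $1+\ve/2$. The result is feasible, and its value is at least $(1+\ve/2)^{-2}\ge1-\ve$ times the optimum.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
Apply Theorem~\ref{thm:main} to the matrices $C_i+\alpha\diag(C_i)$, with $D_i=\alpha\diag(C_i)$ and $\kappa=1+r/\alpha$. If this program is infeasible, so is the original one.

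If $C_i$ is diagonally dominant, then so is $2\diag(C_i)-C_i$, which is therefore positive semidefinite. If each row of $C_i$ has at most $r$ nonzero entries, scale its nonzero rows and columns symmetrically to have unit diagonal. All entries then have modulus at most $1$, so the scaled matrix has norm at most $r$.
\end{proof}

\appendix
\section{Deferred proofs}

\begin{fact}[Golden--Thompson]\label{fact:gt}
Any two Hermitian matrices satisfy $\tr\exp(H+H')\le\tr(\exp(H)\exp(H'))$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:imax}]
The left side equals $\tr(Z'(H'-H))-\tr(Z'(\ln Z'-\ln Z))$. Let $\lambda_i'$ and $\lambda_j$ be the eigenvalues of $Z'$ and $Z$. Let $c_{ij}$ be the squared modulus of the inner product of the corresponding vectors in orthonormal eigenbases. The matrix $(c_{ij})$ is doubly stochastic. Using $\ln u\ge2(1-u^{-1/2})$, we get
\[ \tr\big(Z'(\ln Z'-\ln Z)\big)=\sum_{i,j}c_{ij}\lambda_i'\ln\frac{\lambda_i'}{\lambda_j}\ge2-2\sum_{i,j}c_{ij}\sqrt{\lambda_i'\lambda_j}=\tr\big((\sqrt{Z'}-\sqrt Z)^2\big).\qedhere \]
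\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Write $S=S(x)$ and $g(y)=\tr(Y_2M(y))$, so that $f(y)=\ip\pi y+g(y)+B(y)$ and $g(x)=\norm V_S^2$. Completing the square gives
\begin{equation}\label{eq:var}
g(y)=\max_U\ \big(2\operatorname{Re}\tr(U^*SV)-\norm U_{S(y)}^2\big).
\end{equation}
Let $X=\kappa^{-1}\exp(\cP(x)/\kappa-2RI)$. Suppose $y\in\mathbb R^m$ has $\norm{\cP(y)}\le\kappa$. Fact~\ref{fact:gt} and the bound $e^u\le1+u+u^2$ for $|u|\le1$ give
\begin{equation}\label{eq:bar}
B(x+y)-B(x)\le\ip\chi y+\kappa^{-1}\tr\big(X\cP(y)^2\big).
\end{equation}

(a) Take $y=x+xd$ in~\eqref{eq:var}. Expand $S$ and $S(y)$ into their summands, and maximize the contribution of each summand separately. This gives $g(y)\le\norm V_{W_0}^2+\sum_ix_iv_i/(1+d_i)$. Hence $g(y)-g(x)\le\ip v{x(-d+2d^2)}$.

For vectors $\xi,\zeta$, the Cauchy--Schwarz inequality gives
\[ |\zeta^*\cP(xd)\xi|^2\le\big(\zeta^*\cP(x)\zeta\big)\big(\xi^*\cP(xd^2)\xi\big). \]
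Maximizing over unit $\zeta$ shows that $\cP(xd)^2\le3\kappa R\,\cP(xd^2)$. Also $\norm{\cP(xd)}\le\kappa$. So~\eqref{eq:bar} bounds the change of $B$ by $\ip\chi{xd+3Rxd^2}$.

(b) We have $0\le E\le S$ and $E\le\cC(z)$. Since $1/(1+u)\le1-u/2$ on $[0,1]$,
\[ S(x+z)^{-1}\le(S+E)^{-1}\le S^{-1}-\tfrac12S^{-1}ES^{-1}. \]
Thus $g(x+z)\le g(x)-\frac12\norm V_E^2$. As $\cP(z)^2\le\cP(z)$, inequality~\eqref{eq:bar} bounds the change of $B$ by $2\ip\chi z$.

(c) The expression maximized in~\eqref{eq:var} equals $g(x)-\norm{U-V}_S^2+\sum_i(x_i-y_i)\norm U_{C_i}^2$. It is at most $g(y)$, and adding $\ip\pi{y-x}$ to both sides gives the claim.

(d) For $y\in K$ we have $\ip\chi y\le\tr X$. The eigenvalues of $\cP(x)$ that are at least $\kappa R$ contribute at most $\tr(X\cP(x))=\ip\chi x$ to $\kappa R\tr X$. The others contribute at most $nRe^{-R}\le\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fair}]
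Let $n'$ be the size of the $P_i'$, and write $\cP'(z)=\sum_iz_iP_i'$. Below, $\avg$ is the arithmetic mean over $l=0,\dots,R-1$.

\emph{Step 1.} Given a vector $\theta>0$, we find in $O(R)$ rounds a vector $z>0$ and a matrix $\rho\ge0$ with
\begin{equation}\label{eq:factor}
\cP'(z)\le I,\qquad z_i\tr(P_i'\rho)=\theta_i\ \text{ for all } i,\qquad\tr\rho\le4\sum_i\theta_i.
\end{equation}
By scaling $\rho$ we may assume that $\sum_i\theta_i=1$. Start from $\sigma_0=I/n'$ and iterate
\[ u_i^l=\frac{\theta_i}{\tr(P_i'\sigma_l)},\qquad H_l=\frac{I+\cP'(u^l)}2,\qquad\sigma_{l+1}=\exp(\ln\sigma_l+\ln H_l). \]
Fact~\ref{fact:gt} gives $\tr\sigma_{l+1}\le\tr(\sigma_lH_l)=(\tr\sigma_l+1)/2$, so all the traces are at most $1$. Hence $\ln\sigma_R\le0$, that is, $\sum_l\ln H_l\le(\ln n')I$. The scalar inequality $1/c\ge1-\ln c$ now gives $\avg H_l^{-1}\ge I/2$. Therefore $H=(\avg H_l^{-1})^{-1}$ satisfies $H\le2I$.

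Let $\sigma=\avg\sigma_l$ and $u_i=\theta_i/\tr(P_i'\sigma)$, so that $1/u_i=\avg(1/u_i^l)$. Given a vector $\xi$, put $\xi_l=H_l^{-1}H\xi$. Then $\avg\xi_l=\xi$, and Cauchy--Schwarz gives $u_i\,\xi^*P_i'\xi\le\avg(u_i^l\,\xi_l^*P_i'\xi_l)$. Summing over $i$,
\[ \xi^*\cP'(u)\xi\le2\avg(\xi_l^*H_l\xi_l)=2\xi^*H\xi\le4\xi^*\xi. \]
Thus $z=u/4$ and $\rho=4\sigma$ satisfy~\eqref{eq:factor}.

\emph{Step 2.} Start from $z_i^0=1/(m\tr P_i')$, for which $\cP'(z^0)\le I$. Given $z^l$, let
\[ w_j^l=\cD(z^l)_{jj},\qquad y_j^l=\frac{\mu_j}{W_{jj}+w_j^l},\qquad g_i^l=\sum_j(D_i)_{jj}\,y_j^l>0. \]
Obtain $(z^{l+1},\rho_l)$ from Step 1 with $\theta=z^lg^l$. After $R$ iterations, output $z=\avg z^l$ and $\rho=2\avg\rho_l$. This takes $O(R^2)$ rounds, and the first two claimed properties are immediate.

The number $y_j$ is the harmonic mean of the $y_j^l$, so it is at most their geometric mean. By~\eqref{eq:factor}, $g_i^l=(z_i^{l+1}/z_i^l)\tr(P_i'\rho_l)$. H\"older's inequality therefore gives
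\[ \sum_j(D_i)_{jj}\,y_j\le\prod_l(g_i^l)^{1/R}=\Big(\frac{z_i^R}{z_i^0}\Big)^{1/R}\prod_l\big(\tr(P_i'\rho_l)\big)^{1/R}\le\tr(P_i'\rho). \]
The last step uses the arithmetic--geometric mean inequality and $z_i^R/z_i^0\le mn'\le2^R$.

Finally, $c\mapsto c/(W_{jj}+c)$ is concave on $[0,\infty)$, so
\[ \tr\rho\le8\avg\ip{z^l}{g^l}=8\avg\sum_j\frac{\mu_jw_j^l}{W_{jj}+w_j^l}\le8\ip yw.\qedhere \]
\end{proof}

\end{document}
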